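# Size Limits of Exact SDP Formulations for Discrete-Time Covariance Steering with Wasserstein Terminal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balci and Bakolas showed that covariance steering with a Wasserstein terminal cost, for $n$ states, $m$ inputs and horizon $N$, is solved exactly by a semidefinite program (SDP). Their program has $N$ linear matrix inequalities (LMIs) of size $n+m$ and a terminal LMI of size $2n$. We ask how small an exact SDP can be when the state matrices are nonsingular and the initial and desired covariances enter the program affinely. First, for every such system, the largest LMI can be reduced to size $n+1$ and no further. Hence no second-order cone formulation exists for $n\ge2$. Second, the sum of the LMI sizes can be reduced to $3n\lceil\sqrt N\rceil+2n$. If no input matrix vanishes, this is optimal up to a constant factor among SDPs in which the noise covariances affect only the objective and the constant terms. Finally, under the same condition and for fixed $n$, even an SDP tailored to the noise covariances needs total size $\Omega(N^{1/4})$ for almost all of them. We attain this exponent for a class of isotropic systems, including the $n$-dimensional single integrator with well-conditioned time-varying noise.

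## I. Introduction

This paper concerns the size of the convex programs that solve covariance steering (CS) problems. A controller acts on a discrete-time linear system with Gaussian noise. It pays for its effort and for the squared Wasserstein distance between the terminal state distribution and a desired Gaussian distribution. Balci and Bakolas [1] converted this problem into an SDP without loss. Their program is much smaller than those based on state history feedback, and we study how much smaller it can be made.

*Literature Review:* Covariance control was studied over an infinite horizon in [2] and over a finite horizon in [3]. The Wasserstein terminal cost appeared in [4], and its discrete-time version is nonconvex in the history feedback parameters [5]. The SDP of [1] was followed by exact SDPs for a hard terminal constraint [6] and for unbalanced density control [7], and by a square-root formulation [8]. These programs keep matrix constraints for every time step. We know of no earlier exact formulation of the problem in [1] whose total LMI size is sublinear in the horizon.

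Lower bounds for semidefinite formulations often rest on the factorization theorem of [9]. Extending an argument of Fawzi [10], Averkov [11] proved that the cone of $n\times n$ positive semidefinite matrices needs an LMI of size $n$. This gives the lower bound $n$ for the Gaussian Wasserstein distance, whose classical formulation has size $2n$ [12]. Parameter counting gives lower bounds for generic polytopes [13], [14]. A Euclidean ball has a formulation whose size is about twice the square root of its dimension [15], which Li and Shu [16] recently proved optimal.

*Main Contributions:* Throughout, the state matrices are nonsingular and an SDP must be exact for all values of the covariances that serve as its parameters.

We first show that, with the two boundary covariances as parameters, the smallest possible size of the largest LMI is exactly $n+1$. This also settles the question for the squared Gaussian Wasserstein distance itself. The lower bound applies Averkov's obstruction to a limit of rescaled slack matrices.

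Next, we give an exact SDP with two LMIs of total size $O(n\sqrt N)$. When no input matrix vanishes, we prove a matching lower bound for SDPs whose constraint coefficients do not depend on the noise covariances, as is the case in [1].

Finally, we allow arbitrary dependence on the noise covariances. For fixed $n$, nonzero input matrices and generic noise, the lower bound becomes $\Omega(N^{1/4})$. We match it for isotropic systems with comparable input gains and well-conditioned noise. For other systems, we do not determine the exponent between $1/4$ and $1/2$ in this last setting.

*Structure of the Paper:* Section II defines the problem and the size measures. Section III separates the cost by noise source. Section IV treats the largest LMI, Section V the dependence on the horizon, and Section VI the construction of size $O(N^{1/4})$. Section VII evaluates the bounds on examples, and Section VIII concludes.

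## II. Problem Formulation

### A. Notation

We write $\mathbb S_n$, $\mathbb S_n^+$ and $\mathbb S_n^{++}$ for the symmetric, positive semidefinite and positive definite $n\times n$ matrices, and put $\bar n=n(n+1)/2$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $|z|_H^2=z^{\mathrm T}Hz$. For a square array of $n\times n$ blocks, $\operatorname{ptr}$ denotes the sum of the diagonal blocks. This operation does not increase the nuclear norm. The convex conjugate of $f$ is $f^*$.

### B. Wasserstein Distance

For $H\in\mathbb S_n^{++}$ and $S,X\in\mathbb S_n^+$, let $d_H(S,X)$ be the minimum of $\mathbb E|s-y|_H^2$ over centered, jointly Gaussian vectors $s,y$ with covariances $S,X$. Thus

$$
d_H(S,X)=\min_C\left\{\operatorname{tr}\big(H(S+X-2C)\big):\begin{bmatrix}S&C\\C^{\mathrm T}&X\end{bmatrix}\succeq0\right\}. \tag{1}
$$

By the Schur complement, the feasible matrices are exactly $C=S^{1/2}Y^{\mathrm T}$ with $YY^{\mathrm T}\preceq X$. The squared Wasserstein distance between $\mathcal N(0,S)$ and $\mathcal N(0,X)$ is $d_I(S,X)$ [12].

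### C. Problem Formulation

Consider

$$
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k=0,\dots,N-1,
$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and every $A_k$ is nonsingular. The vectors $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_k\sim\mathcal N(0,W_k)$ are independent. We take zero means because mean steering is a separate quadratic program [1].

**Problem 1.** Given $R_k\succ0$, $\lambda>0$ and $\Sigma_{\mathrm d}\succeq0$, minimize

$$
\mathbb E\sum_{k=0}^{N-1}|u_k|_{R_k}^2+\lambda\, d_I\big(\operatorname{Cov}(x_N),\Sigma_{\mathrm d}\big)
$$

over policies in which $u_k$ is linear in $x_0,\dots,x_k$ and in an independent centered Gaussian vector $\xi$.

Denote the optimal value by $V(\Sigma_0,\Sigma_{\mathrm d},W)$, where $W=(W_0,\dots,W_{N-1})$. Set $V=+\infty$ if one of these matrices is not positive semidefinite. By the moment-matching argument of [1], $V$ is the covariance part of the value computed there.

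**Definition 1.** A *formulation* of a function $f$ is an identity

$$
f(\theta)=\inf_z\{c(\theta,z):a(\theta,z)=0,\ L_i(\theta,z)\succeq0,\ i=1,\dots,\nu\},
$$

valid for all $\theta$, in which $c$, $a$ and the maps $L_i$ into $\mathbb S_{b_i}$ are affine. Its *block size*, *order* and *dimension* are, respectively,

$$
b=\max_i b_i,\qquad \sigma=\sum_i b_i,\qquad \tau=\sum_i b_i(b_i+1)/2 .
$$

A family of formulations indexed by $W$ is *noise-uniform* if the linear parts of $a$ and of the $L_i$ do not depend on $W$.

**Remark.** The dimension counts the scalar variables in standard form, and the order is the parameter of the usual logarithmic barrier. Second-order cone programs correspond to block size two [11].

In [1], the matrices $\Sigma_0$ and $W_k$ appear only in constant terms. Replacing the terminal LMI there by (1), which has the same size, makes $\Sigma_{\mathrm d}$ enter affinely as well. The result is a noise-uniform formulation with block size $\max(n+m,2n)$ and order $N(n+m)+2n$.

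## III. Decomposition of the Optimal Cost

Let $\Phi_k=A_{N-1}\cdots A_k$ and $\Phi_N=I$, and define

$$
\Gamma_k=\Phi_{k+1}B_kR_k^{-1}B_k^{\mathrm T}\Phi_{k+1}^{\mathrm T},\qquad
H_k=\Big(\lambda^{-1}I+\sum_{j=k}^{N-1}\Gamma_j\Big)^{-1},
$$

$$
S_0=\Phi_0\Sigma_0\Phi_0^{\mathrm T},\qquad S_k=\Phi_kW_{k-1}\Phi_k^{\mathrm T}\quad(1\le k\le N).
$$

Put $D_k=H_k-H_0\succeq0$ and $T_k=H_kS_kH_k$.

A *splitting* is a family of centered, jointly Gaussian pairs $(s_k,y_k)$, $0\le k\le N$, with $\operatorname{Cov}(s_k)=S_k$ and $\sum_k\operatorname{Cov}(y_k)=\Sigma_{\mathrm d}$. Its cost is $\sum_k\mathbb E|s_k-y_k|_{H_k}^2$. The next lemma combines disturbance feedback [17] with the Gramian transport cost of [18].

**Lemma 1.** *The value $V$ is the least cost of a splitting. Equivalently,*

$$
V=\min\Big\{\sum_{k=0}^Nd_{H_k}(S_k,X_k):X_k\succeq0,\ \sum_{k=0}^NX_k=\Sigma_{\mathrm d}\Big\}. \tag{2}
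$$

*Proof.* Let $s_0=\Phi_0x_0$ and $s_k=\Phi_kw_{k-1}$, so that $x_N=\sum_ks_k+\sum_j\Phi_{j+1}B_ju_j$. Least squares gives

$$
\min\Big\{\sum_{j\ge k}|u_j|_{R_j}^2+\lambda|e|^2:\sum_{j\ge k}\Phi_{j+1}B_ju_j+e=z\Big\}=|z|_{H_k}^2, \tag{3}
$$

with a minimizer linear in $z$.

Given a policy, let $y\sim\mathcal N(0,\Sigma_{\mathrm d})$ be optimally coupled to $x_N$. After enlarging $\xi$, we may assume that $y$ is linear in $x_0$, $\xi$ and the disturbances. Split $y$, $e=y-x_N$ and each $u_j$ into $N+1$ independent components. Component $0$ is linear in $(x_0,\xi)$, and component $k\ge1$ is linear in $w_{k-1}$.

By causality, component $k$ of $u_j$ vanishes for $j<k$. The $k$th components are therefore feasible in (3) with $z=y_k-s_k$. Hence the policy costs at least as much as the splitting $(s_k,y_k)$.

Conversely, given a splitting, realize each $y_k$ as a linear function of $s_k$ plus its own independent Gaussian vector. Superpose the inputs that solve (3) for $z=y_k-s_k$. This policy is causal because $s_k$ is known at time $k$. Coupling $x_N$ with $\sum_ky_k$ shows that it costs no more than the splitting. ∎

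For $\Pi\succ0$, define $q_\Pi(p,p')=|p-\Pi p'|^2_{\Pi^{-1}}$ and

$$
\ell_\Pi=\operatorname{tr}\big((H_0-\Pi)\Sigma_{\mathrm d}\big)+\sum_{k=0}^N\operatorname{tr}\big(H_kS_k-T_k(\Pi+D_k)^{-1}\big).
$$

The function $\ell_\Pi$ is linear in $(\Sigma_0,\Sigma_{\mathrm d},W)$. Expanding the squares shows that every splitting satisfies

$$
\sum_{k=0}^N\mathbb E|s_k-y_k|_{H_k}^2-\ell_\Pi=\sum_{k=0}^N\mathbb E\,q_{\Pi+D_k}(H_ks_k,y_k). \tag{4}
$$

Thus $V\ge\ell_\Pi$. Choosing $y_k=(\Pi+D_k)^{-1}H_ks_k$ gives, for all positive semidefinite $\Sigma_0$ and $W_k$,

$$
\min_{\Sigma_{\mathrm d}}\,(V-\ell_\Pi)=0. \tag{5}
$$

## IV. Optimal Block Size

We begin with two known tools and include their short proofs. For finite index sets, let $\mathcal C(\nu,b)$ be the set of matrices with entries

$$
M_{\alpha\beta}=\sum_{i=1}^\nu\operatorname{tr}(P_{\alpha i}Q_{\beta i}),\qquad P_{\alpha i},Q_{\beta i}\in\mathbb S_b^+ .
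$$

**Lemma 2** (cf. [9], [19]). *The set $\mathcal C(\nu,b)$ is closed and invariant under positive scaling. If a proper function $f$ has a formulation with $\nu$ LMIs and block size at most $b$, then:*

*(a) $f^*$ has a formulation of no larger order;*

*(b) for finitely many points $\theta_\alpha\in\operatorname{dom}f$ and affine functions $\ell_\beta\le f$, the matrix $[f(\theta_\alpha)-\ell_\beta(\theta_\alpha)]$ lies in $\mathcal C(\nu+1,b)$.*

*Proof.* Invariance under scaling is clear. For each $i$, apply a congruence to the $P_{\alpha i}$, and the dual congruence to the $Q_{\beta i}$, so that $\sum_\alpha P_{\alpha i}$ is an orthogonal projection. Compress the $Q_{\beta i}$ to its range. Then $P_{\alpha i}\preceq I$ and $\operatorname{tr}Q_{\beta i}\le\sum_\alpha M_{\alpha\beta}$. Bounded matrices thus have bounded factors, which proves closedness.

Restrict $(\theta,z)$ to the affine hull of the feasible set. Compress each $L_i$ to its range at a relative interior point. The feasible set is unchanged and the LMIs become strictly feasible. By SDP duality, the infimum of an affine function $h$ over this set is

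$$
\max\Big\{\gamma:h-\gamma\equiv\sum_i\operatorname{tr}(Q_iL_i),\ Q_i\succeq0\Big\}.
$$

Here the identity is required on the affine hull, and an empty maximum is $-\infty$.

Taking $h=c-\zeta^{\mathrm T}\theta$ gives a formulation of $f^*(\zeta)$, which proves (a). For (b), take $h=c-\ell_\beta$, for which $\gamma\ge0$. Evaluate the identity at nearly optimal points $(\theta_\alpha,z_\alpha)$ and use closedness. ∎

**Lemma 3** (Averkov [11]). *For all $n,\nu$ there is an integer $K$ with the following property. No matrix in $\mathcal C(\nu,n)$, with rows indexed by $\alpha\in\{1,\dots,K\}$ and columns by the $n$-element subsets $J$ of this set, vanishes exactly at the entries with $\alpha\in J$.*

*Proof.* Color each $J$ by the $\nu$ dimensions of the spaces $\sum_{\alpha\in J}\operatorname{range}P_{\alpha i}$. For large $K$, Ramsey's theorem gives an $(n+1)$-element set $J^+$ whose $n$-element subsets all have the same color.

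The space $U_i=\sum_{\alpha\in J^+}\operatorname{range}P_{\alpha i}\subseteq\mathbb R^n$ is spanned by some $n$ of its summands. Since the colors agree, it is spanned by any $n$ of them. Fix $\alpha\in J^+$ and let $J=J^+\setminus\{\alpha\}$. The zeros in column $J$ force $Q_{Ji}$ to annihilate $U_i$ for every $i$. Hence $M_{\alpha J}=0$, although $\alpha\notin J$. ∎

**Theorem 1.**

*(a) As a function of $(\Sigma_0,\Sigma_{\mathrm d},W)$, the value $V$ has a formulation with $n(N+1)$ LMIs of size $n+1$.*

*(b) For every fixed $W\in(\mathbb S_n^+)^N$, each formulation of $(\Sigma_0,\Sigma_{\mathrm d})\mapsto V$ has block size at least $n+1$.*

*(c) Suppose the system is controllable over the horizon, that is, $\sum_k\Gamma_k\succ0$. Then for every fixed $\Sigma_{\mathrm d}\succ0$, each formulation of $(\Sigma_0,W)\mapsto V$ has block size at least $n+1$.*

*Proof.* (a) Substituting $C'=HC$ in (1) gives the objective $\operatorname{tr}(HS+HX-2C')$ and the constraint

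$$
\begin{bmatrix}HSH&C'\\C'^{\mathrm T}&X\end{bmatrix}\succeq0 .
$$

The entries $(i,j)$ with $|i-j|>n$ are free and do not affect the objective. By the completion theorem of [20], the remaining band has a positive semidefinite completion if and only if its $n$ consecutive principal submatrices of size $n+1$ are positive semidefinite. Apply this to each term of (2).

(b), (c) Suppose a formulation has $\nu$ LMIs of size at most $n$. We claim that, for all finite families of vectors $p_\alpha,p'_\alpha\in\mathbb R^n$ and matrices $\Pi_\beta\succ0$,

$$
[\,q_{\Pi_\beta}(p_\alpha,p'_\alpha)\,]\in\mathcal C(\nu+2,n). \tag{6}
$$

For each $\alpha$, choose a parameter value and a splitting for it. Let $E_{\alpha\beta}$ be the right side of (4) for this splitting and the $\beta$th choice of $\Pi$. The cost of the splitting exceeds $V$ by a nonnegative amount that depends only on $\alpha$. Lemma 2(b) therefore gives $E\in\mathcal C(\nu+2,n)$. We now specify the splittings, using a standard normal scalar $\zeta$ and a number $\rho\to\infty$.

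In case (b), take

$$
s_0=\rho H_0^{-1}p_\alpha\zeta,\qquad y_0=\rho p'_\alpha\zeta,\qquad y_k=0\quad(k\ge1).
$$

This determines $\Sigma_0$ and $\Sigma_{\mathrm d}$, because $\Phi_0$ is nonsingular. With $\Pi=\Pi_\beta$, we obtain $E_{\alpha\beta}=\rho^2q_{\Pi_\beta}(p_\alpha,p'_\alpha)+O(1)$.

In case (c), first scale all the vectors by a common factor so that $p'_\alpha p_\alpha'^{\mathrm T}\prec\Sigma_{\mathrm d}$. Take $s_k=y_k=0$ for $0<k<N$, and

$$
s_0=\rho^{-1}H_0^{-1}p_\alpha\zeta,\qquad y_0=p'_\alpha\zeta,
$$

$$
y_N\sim\mathcal N(0,\Sigma_{\mathrm d}-p'_\alpha p_\alpha'^{\mathrm T}),\qquad s_N=H_N^{-1}D_Ny_N .
$$

This determines $\Sigma_0$ and $W$. Use $\Pi=\Pi_\beta/\rho$. Controllability gives $D_N\succ0$, so the term $k=N$ on the right of (4) is $O(\rho^{-2})$. Hence $E_{\alpha\beta}=\rho^{-1}q_{\Pi_\beta}(p_\alpha,p'_\alpha)+O(\rho^{-2})$.

In both cases, scaling and closedness prove (6).

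Now let $\alpha\in\{1,\dots,K\}$ and $v_\alpha=(1,\alpha,\dots,\alpha^{n-2})^{\mathrm T}$, an empty vector if $n=1$. For each $n$-element subset $J$, write

$$
\prod_{j\in J}(\alpha-j)=\alpha^n-t_J\alpha^{n-1}-c_J^{\mathrm T}v_\alpha,\qquad t_J=\sum_{j\in J}j>0 .
$$

For small $\varepsilon>0$, choose

$$
p_\alpha=\begin{bmatrix}v_\alpha\\ \varepsilon\alpha^n\end{bmatrix},\qquad
p'_\alpha=\begin{bmatrix}v_\alpha\\ \varepsilon\alpha^{n-1}\end{bmatrix},\qquad
\Pi_J=\begin{bmatrix}I&\varepsilon c_J\\ \varepsilon c_J^{\mathrm T}&t_J\end{bmatrix}\succ0 .
$$

The last coordinate of $p_\alpha-\Pi_Jp'_\alpha$ is $\varepsilon\prod_{j\in J}(\alpha-j)$, and the others are $O(\varepsilon^2)$. Therefore

$$
\lim_{\varepsilon\to0}\varepsilon^{-2}q_{\Pi_J}(p_\alpha,p'_\alpha)=t_J^{-1}\prod_{j\in J}(\alpha-j)^2 .
$$

By (6), this matrix lies in $\mathcal C(\nu+2,n)$ for every $K$. It vanishes exactly when $\alpha\in J$, contradicting Lemma 3. ∎

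**Remark.** Taking $A_k=I$, $B_k=0$, $W=0$ and $\lambda=1$ shows that the optimal block size of $(S,X)\mapsto d_I(S,X)$ is $n+1$. For $n=2$, the identity

$$
\operatorname{tr}M^{1/2}=\big(\operatorname{tr}M+2\sqrt{\det M}\big)^{1/2}
$$

gives a second-order cone formulation of the distance to a *fixed* target. Part (c) shows that the steering problem with that target still has none.

**Remark.** The lower bounds also hold if exactness is required only at positive definite parameters. Add the constraints that the parameters be positive semidefinite, which have size $n$. By convexity, the represented function still dominates every $\ell_\Pi$. Perturbing the splittings by small independent noise and using closedness again gives (6).

## V. Dependence on the Horizon

### A. A Formulation with Two LMIs

For $X\in\mathbb S_n$, define

$$
\varphi(X)=\min_{Y_k\in\mathbb R^{n\times n}}\Big\{\sum_{k=1}^N\operatorname{tr}\big(Y_k^{\mathrm T}D_kY_k-2Y_k^{\mathrm T}H_kS_k^{1/2}\big):\sum_{k=1}^NY_kY_k^{\mathrm T}\preceq X\Big\}.
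$$

This function is convex because $D_k\succeq0$. It is proper and lower semicontinuous, since the feasible $Y_k$ stay bounded when $X$ does.

**Lemma 4.** *The optimal value satisfies*

$$
V=\sum_{k=1}^N\operatorname{tr}(H_kS_k)+\min_{0\preceq X\preceq\Sigma_{\mathrm d}}\big\{d_{H_0}(S_0,\Sigma_{\mathrm d}-X)+\operatorname{tr}(H_0X)+\varphi(X)\big\}. \tag{7}
$$

*Proof.* Given feasible $X_k$ in (2), write the optimal cross-covariance of term $k\ge1$ as $S_k^{1/2}Y_k^{\mathrm T}$, with $Y_kY_k^{\mathrm T}\preceq X_k$. Put $X=\sum_{k\ge1}X_k$. Since

$$
\operatorname{tr}(H_kX_k)\ge\operatorname{tr}(H_0X_k)+\operatorname{tr}(Y_k^{\mathrm T}D_kY_k),
$$

the value $V$ is at least the right side of (7).

Conversely, given $X$ and feasible $Y_k$, set $X_k=Y_kY_k^{\mathrm T}$ for $k\ge1$. Let $E=X-\sum_{k\ge1}X_k\succeq0$ and $X_0=\Sigma_{\mathrm d}-X+E$. By (1),

$$
d_{H_0}(S_0,X_0)\le d_{H_0}(S_0,\Sigma_{\mathrm d}-X)+\operatorname{tr}(H_0E).
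$$

Substitution in (2) gives the reverse inequality. ∎

We now apply a block version of the reshaping used for the ball in [15], [16]. Let $r=\lceil\sqrt N\rceil$. Place $Y_1,\dots,Y_N$ in an $r\times r$ block array $\mathbf Y$, padded with zeros. Form $\mathbf Y'$ in the same way from the matrices $D_k^{1/2}Y_k$.

**Theorem 2.** *The function $(\Sigma_0,\Sigma_{\mathrm d})\mapsto V$ has the following noise-uniform formulation, of order $3n\lceil\sqrt N\rceil+2n$:*

$$
\begin{aligned}
\min_{C,Y_k,\Xi}\quad&\sum_{k=0}^N\operatorname{tr}(H_kS_k)+\operatorname{tr}\big(H_0(\Sigma_{\mathrm d}-2C)\big)+\operatorname{tr}\Xi_{22}-2\sum_{k=1}^N\operatorname{tr}\big(Y_k^{\mathrm T}H_kS_k^{1/2}\big)\\
\text{s.t.}\quad&\begin{bmatrix}S_0&C\\C^{\mathrm T}&\Sigma_{\mathrm d}-\operatorname{ptr}\Xi_{11}\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\Xi_{11}&\Xi_{12}&\mathbf Y\\ \Xi_{12}^{\mathrm T}&\Xi_{22}&\mathbf Y'\\ \mathbf Y^{\mathrm T}&\mathbf Y'^{\mathrm T}&I\end{bmatrix}\succeq0 .
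\end{aligned}
$$

*Proof.* The second LMI implies

$$
\operatorname{ptr}\Xi_{11}\succeq\sum_kY_kY_k^{\mathrm T},\qquad \operatorname{tr}\Xi_{22}\ge\sum_k\operatorname{tr}(Y_k^{\mathrm T}D_kY_k).
$$

Both are equalities when its Schur complement is zero. Adding a positive semidefinite diagonal block to $\Xi_{11}$ then makes $\operatorname{ptr}\Xi_{11}$ equal to any prescribed $X\succeq\sum_kY_kY_k^{\mathrm T}$. The program is therefore (7) with (1) substituted. Its constraints do not involve $W$. ∎

The proofs of Lemmas 4 and 1 turn a solution of this SDP into an optimal policy.

### B. Lower Bounds

Fix $\Sigma_0\succeq0$ and write $V_W$ for the function $\Sigma_{\mathrm d}\mapsto V$. A lower bound for $V_W$ also applies when both boundary covariances are parameters. We use parameter counting, as in [13], [14]. This is possible because $V_W$, although it has only $\bar n$ arguments, determines all $N\bar n$ noise parameters.

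**Lemma 5.** *If $B_k\ne0$ for all $k$, then $V_W=V_{W'}$ implies $W=W'$.*

*Proof.* Let $T'_k$ correspond to $W'$. By (5), the function

$$
\sum_{k=1}^N\operatorname{tr}\big((T_k-T'_k)(\Pi+D_k)^{-1}\big)
$$

is constant on $\Pi\succ0$. The $D_k$ are distinct because each $\Gamma_k$ is nonzero and positive semidefinite.

The determinant of a generic symmetric matrix is irreducible. The only zero of multiplicity $n$ of $\det(\Pi+D_k)$ is $-D_k$. These $N$ polynomials are therefore pairwise coprime. Clearing denominators shows that $\det(\Pi+D_k)$ divides

$$
\operatorname{tr}\big((T_k-T_k')\operatorname{adj}(\Pi+D_k)\big).
$$

The latter polynomial has degree less than $n$, so it is zero. Adjugates span $\mathbb S_n$, and hence $T_k=T'_k$. Since $H_k\Phi_k$ is nonsingular, $W_{k-1}=W'_{k-1}$. ∎

**Theorem 3.** *Suppose $B_k\ne0$ for all $k$.*

*(a) Every noise-uniform family of formulations of $V_W$, valid on a nonempty open subset of $(\mathbb S_n^{++})^N$, satisfies*

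$$
\tau\ge(N-1)\bar n-1,\qquad \sigma\ge n\sqrt{N-1}-1 .
$$

*(b) For all $W\in(\mathbb S_n^+)^N$ outside the zero set of a nonzero polynomial, every formulation of $V_W$ satisfies*

$$
\sigma^2\ge\tau\ge2\sqrt{N\bar n}-\bar n-2 .
$$

*Proof.* We first put a formulation in normal form. Because the domain has interior, the equality constraints can be solved for $z$ in terms of $\theta=\Sigma_{\mathrm d}$ and free variables. A free direction that changes no LMI cannot change the objective, since $V_W$ is proper. Discard these directions, leaving $j\le\tau$ free variables.

After an affine change of variables, these are $j$ of the $\tau$ LMI entries. The formulation is then specified by the other $\tau-j$ entries and the objective. Each is an affine function of $\bar n+j$ variables, so the number of coefficients is

$$
(\tau+1-j)(\bar n+j+1)\le(\tau+\bar n+2)^2/4. \tag{8}
$$

In a noise-uniform family, the linear parts of the $\tau-j$ entries are fixed. The number of varying coefficients is then

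$$
(\tau-j)+(\bar n+j+1)=\tau+\bar n+1. \tag{9}
$$

Fix the LMI sizes and the $j$ selected entries. By the Tarski–Seidenberg theorem, the pairs consisting of a coefficient vector and a $W$ for which it represents $V_W$ form a semialgebraic set. By Lemma 5, this set is the graph of a partial map from coefficients to $W$. Semialgebraic maps do not increase dimension [21]. The represented values of $W$ therefore form a set of dimension at most (8), or at most (9) in the noise-uniform case.

In (a), this gives $\tau+\bar n+1\ge N\bar n$. The bound on $\sigma$ follows from $(\sigma+1)^2\ge2\tau+2\ge(N-1)n^2$.

In (b), only finitely many choices of sizes and selected entries violate the bound on $\tau$. Each represents a semialgebraic set of dimension less than $N\bar n$. Their union lies in the zero set of a nonzero polynomial. ∎

Under this hypothesis, Theorems 1–3 show that the least order of a noise-uniform formulation of $(\Sigma_0,\Sigma_{\mathrm d})\mapsto V$ is $\Theta(n\sqrt N)$. When $m\le n$, they also show that the $O(Nn^2)$ variables of [1] are optimal, up to a constant factor, within that class.

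## VI. SDP Formulation of Order $N^{1/4}$

We now show that the exponents in Theorem 3(b) cannot be raised in general.

**Assumption 1.** There are $\gamma>0$ and $\kappa\ge1$ such that $\Gamma_k=\gamma_kI$ with $\gamma\le\gamma_k\le\kappa\gamma$ for all $k$. The matrices $S_1,\dots,S_N$ are positive definite, each with condition number at most $\kappa$.

For the single integrator $A_k=B_k=R_k=I$, this only asks that each $W_k$ have condition number at most $\kappa$. The $W_k$ need not commute or have comparable norms.

The next lemma is a moment construction in the sense of Lasserre [22]. It arranges its monomials as in the Paterson–Stockmeyer evaluation scheme [23], which saves one square root. Reshaping saves another. The relaxation is exact because any amount that it gains on the higher-order terms is outweighed by what it loses on the first term.

**Lemma 6.** *Let $\eta=(4\cdot10^4n\kappa)^{-1}$ and $\delta_1,\dots,\delta_M\in[0,\eta]$. Let $T_1,\dots,T_M\in\mathbb S_n^{++}$ have condition number at most $\kappa$. Define*

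$$
g(\Omega)=\sum_{k=1}^M\operatorname{tr}\big(T_k(\Omega-\delta_kI)^{-1}\big)\quad\text{for }\Omega\succeq I,
$$

*and $g=+\infty$ elsewhere. Then $g$ has a formulation of order at most $31nr+12n$, where $r$ is the least positive integer with $r^4>4M$.*

*Proof.* Scale $g$ so that $T=\sum_kT_k$ has trace one. Its condition number is at most $\kappa$, so $T\succeq I/(n\kappa)$. We regard $\Omega$ and $Z=\Omega^{-1}$ as matrix-valued functions on $\{\Omega\succeq I\}$. Note that $0\prec Z\preceq I$.

The variable of the SDP is a linear functional $\mathcal E$ on real functions on this set, applied entrywise to matrices. At the parameter $\Omega_0$, we minimize $\mathcal Eg$ subject to $\mathcal E1=1$, $\mathcal E\Omega=\Omega_0$, and finitely many constraints of the form

$$
\langle\Lambda;F_1,\dots,F_j\rangle:\qquad
\mathcal E\big([F_1\ \cdots\ F_j]^{\mathrm T}\Lambda\,[F_1\ \cdots\ F_j]\big)\succeq0 .
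$$

The matrix functions $\Lambda,F_i$ will not depend on $\Omega_0$, and $\Lambda$ will be pointwise positive semidefinite. Only a finite-dimensional space of functions is involved, so this is an SDP.

For $\Omega_0\succeq I$, evaluation at $\Omega_0$ is feasible and has cost $g(\Omega_0)$. We must choose the constraints so that feasibility implies $\Omega_0\succeq I$ and $\mathcal Eg\ge g(\Omega_0)$.

For a square matrix function $F$, put

$$
F^\circ=F(\Omega_0),\qquad\widetilde F=F-F^\circ,\qquad e(F)=\|\mathcal E\widetilde F\|_1,\qquad v(F)=\mathcal E\operatorname{tr}(\widetilde F^{\mathrm T}\widetilde F).
$$

Direct expansion gives

$$
\widetilde{FG}=\widetilde FG^\circ+F^\circ\widetilde G+\widetilde F\widetilde G, \tag{10}
$$

$$
v(F)\le e(\operatorname{tr}F^{\mathrm T}F)+2\|F^\circ\|\,e(F). \tag{11}
$$

A constraint $\langle I;F_1,\dots,F_j\rangle$ makes $(\mathcal E\operatorname{tr}F^{\mathrm T}F)^{1/2}$ a seminorm on the combinations $F=\sum_iF_iC_i$ with constant matrices $C_i$. Right multiplication by $C$ increases this seminorm by a factor of at most $\|C\|$. If the list contains $I$, $F$ and $G$, then

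$$
\|\mathcal E(\widetilde F^{\mathrm T}\widetilde G)\|_1\le\sqrt{v(F)v(G)}. \tag{12}
$$

To see this, apply Cauchy–Schwarz to $\widetilde F$ and $\widetilde GO$, and maximize over orthogonal $O$.

*Step 1: The first power.* Impose

$$
\langle\Omega-I;I,Z\rangle,\qquad\langle I;\ Z^{ir^l}:0\le i\le2r,\ 0\le l\le3\rangle .
$$

We call the exponents $ir^l$ in the second constraint *listed*. The first constraint implies $\Omega_0\succeq I$. Since

$$
\widetilde Z\Omega\widetilde Z=Z-2Z^\circ+Z^\circ\Omega Z^\circ,
$$

the two constraints give $\mathcal E\widetilde Z=\mathcal E(\widetilde Z\Omega\widetilde Z)\succeq\mathcal E\widetilde Z^2\succeq0$. With $\Delta=\operatorname{tr}\mathcal E\widetilde Z$, we obtain

$$
e(Z)=\Delta,\qquad v(Z)\le\Delta,\qquad\operatorname{tr}(T\,\mathcal E\widetilde Z)\ge\frac{\Delta}{n\kappa}. \tag{13}
$$

*Step 2: Higher powers.* For $X=Z^{r^l}$ and $0\le l\le3$, impose

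$$
\langle I-X^2;I,X,\dots,X^{2r-1}\rangle .
$$

For $i<2r$, this ensures that the seminorm of $X\widetilde{X^i}$ is at most that of $\widetilde{X^i}$. The identity $\widetilde{X^{i+1}}=X\widetilde{X^i}+\widetilde X(X^\circ)^i$ now gives

$$
\sqrt{v(X^{i+1})}\le\sqrt{v(X^i)}+\sqrt{v(X)}.
$$

By induction on $l$ and $i$, we have $v(Z^j)\le j^2\Delta$ for every listed $j$. For listed $j,j'$, equations (10) and (12) give

$$
e(Z^{j+j'})\le e(Z^j)+e(Z^{j'})+jj'\Delta .
$$

A second induction shows that

$$
e(Z^j)\le j^2\Delta \tag{14}
$$

for every listed exponent, and hence for every sum of two listed exponents. Put $p=r^2$. In particular, (14) holds for $j=i$ and for $j=pi$ whenever $0\le i\le2p$.

*Step 3: Polynomials.* For $P=\sum_{j<p^2}Z^jC_j$ with constant $n\times n$ coefficients, define

$$
|P|=\sum_j(1+j)^2\|C_j\| .
$$

We show that one further LMI of size $3nr$ ensures

$$
e(P)\le8|P|\Delta. \tag{15}
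$$

Write $P=\sum_{l<p}Z^{pl}U_l$, where $U_l=\sum_{i<p}Z^iC_{pl+i}$, and let $c_l=\sum_{i<p}\|C_{pl+i}\|$. The function $U_l^{\mathrm T}U_l$ involves only powers of $Z$ below $2p$. Thus (11) and (14) give

$$
e(U_l)\le p^2c_l\Delta,\qquad v(U_l)\le6p^2c_l^2\Delta,\qquad v(Z^{pl})\le6p^2l^2\Delta .
$$

For the indices $1\le l<p$ with $c_l>0$, place $\sqrt{c_l/l}\,Z^{pl}$ and $\sqrt{l/c_l}\,U_l$ at matching positions in two $r\times r$ block arrays $\mathbf F$ and $\mathbf G$. Pad with zeros and impose $\langle I;I,\mathbf F,\mathbf G\rangle$.

Both $v(\mathbf F)$ and $v(\mathbf G)$ are at most $6p^2\Delta\sum_llc_l$. By (12),

$$
\Big\|\sum_{l\ge1}\mathcal E\big(\widetilde{Z^{pl}}\,\widetilde U_l\big)\Big\|_1
=\big\|\operatorname{ptr}\mathcal E(\widetilde{\mathbf F}^{\mathrm T}\widetilde{\mathbf G})\big\|_1\le6p^2\Delta\sum_{l\ge1}lc_l .
$$

Using (10) for $l\ge1$ and (14) for $U_0$, we conclude that

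$$
e(P)\le\Delta\sum_{i<p}i^2\|C_i\|+p^2\Delta\sum_{l\ge1}(l^2+1+6l)c_l\le8|P|\Delta .
$$

This proves (15).

If $2\deg P<p^2$, apply the same construction to $P'=\sum_{i,j}Z^{i+j}C_jC_i^{\mathrm T}$. We have $\operatorname{tr}P'=\operatorname{tr}P^{\mathrm T}P$ and $|P'|\le|P|^2$. With this second LMI, (11) gives $v(P)\le24|P|^2\Delta$, so

$$
v(P)\le(5|P|)^2\Delta. \tag{16}
$$

*Step 4: The rational remainder.* Expanding $Z(I-\delta_kZ)^{-1}$ to $M$ terms gives the exact identity

$$
g=\operatorname{tr}(ZT+P_1+\Psi),\qquad\Psi=Q^{-1}P_2,
$$

where

$$
P_1=\sum_{j=1}^{M-1}Z^{j+1}\sum_k\delta_k^jT_k,\qquad Q=\prod_k(I-\delta_kZ),
$$

$$
P_2=\sum_k\delta_k^MZ^{M+1}\prod_{i\ne k}(I-\delta_iZ)\,T_k .
$$

Put $\beta=2^M$ and $\varepsilon=(18\eta)^M$. We have $\sum_k\|T_k\|\le1$ and $(j+2)^2\le9^j$ for $j\ge1$. Also, $|\cdot|$ is submultiplicative on polynomials with scalar coefficients. Hence

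$$
|P_1|\le10\eta,\quad|Q|\le\beta,\quad Q\succeq\beta^{-1}I,\quad|P_2|\le\varepsilon,\quad\|\Psi^\circ\|\le\beta\varepsilon .
$$

All three polynomials have degree at most $2M<p^2/2$. Five LMIs from Step 3 therefore ensure (15) for $P_1,P_2,Q$ and (16) for $P_2,Q$. Finally, impose

$$
\langle I;I,P_2,Q,\Psi\rangle,\qquad\langle Q^2-\beta^{-2}I;I,\Psi\rangle .
$$

Since $Q\widetilde\Psi=\widetilde P_2-\widetilde Q\Psi^\circ$, these constraints imply

$$
\sqrt{v(\Psi)}\le\beta\Big(\sqrt{v(P_2)}+\beta\varepsilon\sqrt{v(Q)}\Big)\le10\beta^3\varepsilon\sqrt\Delta .
$$

Next, $Q^\circ\widetilde\Psi=\widetilde P_2-\widetilde Q\Psi^\circ-\widetilde Q\widetilde\Psi$. By (12), (15) and (16),

$$
e(\Psi)\le\beta\,(8\varepsilon+8\beta^2\varepsilon+50\beta^4\varepsilon)\Delta\le66(576\eta)^M\Delta\le38016\,\eta\Delta .
$$

Combining this with (13) and $e(P_1)\le80\eta\Delta$ gives

$$
\mathcal Eg-g(\Omega_0)\ge\Big(\frac1{n\kappa}-38096\,\eta\Big)\Delta\ge0 .
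$$

The formulation is therefore exact. Its LMI sizes sum to at most

$$
2n+4n(2r+1)+8nr+15nr+6n=31nr+12n. \qquad∎
$$

**Theorem 4.** *Under Assumption 1, the function $(\Sigma_0,\Sigma_{\mathrm d})\mapsto V$ has a formulation with $\sigma=O(N^{1/4})$ and $\tau=O(N^{1/2})$. The implied constants depend only on $n$ and $\kappa$.*

*Proof.* Put $g_k=\lambda^{-1}+\sum_{j\ge k}\gamma_j$. For $k\ge1$, we have $D_k=a_kI$ with $a_k=(g_0-g_k)/(g_0g_k)>0$. Maximizing over the $Y_k$ gives

$$
h(\Pi):=\varphi^*(-\Pi)=\sum_{k=1}^N\operatorname{tr}\big(T_k(\Pi+a_kI)^{-1}\big)\quad\text{for }\Pi\succeq0,
$$

and $h=+\infty$ elsewhere. By biconjugation, $\varphi(X)=h^*(-X)$. In view of Lemma 2(a), Lemma 4 and (1), it suffices to formulate $h$ with order $O(N^{1/4})$.

Divide the indices $1\le k<N$ into classes according to

$$
(i,j)=\big(\lfloor\log_2k\rfloor,\lfloor\log_2(N-k)\rfloor\big).
$$

A class has at most $2^{\min(i,j)}$ members. Since $N/2\le\max(k,N-k)<N$, at most four classes share a value of $\min(i,j)$.

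Within a class, both $g_0-g_k$ and $g_k$ vary by a factor of at most $2\kappa$. Hence $a_k$ varies by a factor of at most $4\kappa^2$. Split each class into at most $1+\eta^{-1}\ln(4\kappa^2)$ groups, in each of which $a_k\in[(1-\eta)a,a]$ for some $a>0$. Put $k=N$ in a group of its own.

For a group, substitute $\Omega=I+\Pi/a$ and $\delta_k=1-a_k/a$. Then $\Pi+a_kI=a(\Omega-\delta_kI)$, and $\Pi\succeq0$ is equivalent to $\Omega\succeq I$. Each $T_k=g_k^{-2}S_k$ has condition number at most $\kappa$. Lemma 6 thus formulates the contribution of a group of $M$ indices with order $O(nM^{1/4})$.

Adding the groups gives a formulation of $h$ whose order is

$$
O\Big(\sum_{0\le i\le\log_2N}2^{i/4}\Big)=O(N^{1/4}).
$$

The bound on the dimension follows from $\tau\le\sigma^2$. ∎

**Remark.** Consider the single integrator in a fixed dimension, with noise covariances of condition number at most $2$. For almost every such sequence, Theorems 3(b) and 4 show that the least order is $\Theta(N^{1/4})$ and the least dimension is $\Theta(N^{1/2})$. The constants in Theorem 4 are large. It identifies the optimal exponents and is not intended as a numerical method.

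## VII. Numerical Examples

Table I evaluates the bounds for the three systems used in [1], at the longest horizon considered there, $N=150$. The entries are computed from the formulas above.

| System | $(n,m)$ | Block size in [1] | Optimal block size | Order in [1] | Order in Theorem 2 | Noise-uniform lower bound |
|---|---|---|---|---|---|---|
| Planar system | (2, 1) | 4 | 3 | 454 | 82 | 24 |
| Double integrator (2d) | (4, 2) | 8 | 5 | 908 | 164 | 48 |
| Double integrator (3d) | (6, 3) | 12 | 7 | 1362 | 246 | 73 |

*Table I. Sizes of exact formulations. The order in [1] counts its $N$ stage LMIs and its terminal LMI.*

The two improvements come from different formulations. For noise-uniform families this is unavoidable as $N$ grows: since $\tau\le\sigma(b+1)/2$, Theorem 3(a) forces linear order when the block size is bounded. We have not measured running times. A smaller order need not give a faster solve, because the blocks in Theorem 2 are larger.

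## VIII. Conclusion

We have studied how far the exact SDP of [1] can be reduced for systems with nonsingular state matrices. The optimal block size is $n+1$. When no input matrix vanishes, the optimal order of a noise-uniform formulation is $\Theta(n\sqrt N)$. For fixed $n$ and generic noise, tailoring the formulation to the noise cannot bring the order below a constant multiple of $N^{1/4}$, and this is attained under Assumption 1.

For general systems, including the double integrators of Table I, the least order of a tailored formulation remains between $N^{1/4}$ and $N^{1/2}$. Determining it is a natural next problem.
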